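# Ground states of diluted perceptron learning: failure of replica symmetry and exact solution in the sparse limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the perceptron that classifies $M$ Gaussian patterns in dimension $N$ without errors and has the smallest $L_p$ norm on the sphere, for $0\le p\le1$. At any fixed $\alpha=M/N$ below capacity, we prove that the replica symmetric prediction for this norm is strictly too small. We then solve the problem exactly for a teacher with $k$ nonzero couplings, when $\log N\ll k\ll N$ and $M\sim\delta k\log(N/k)$. The norm and the generalization error are governed by a two-parameter variational formula containing a one-dimensional stochastic control problem. For $0<p<1$, unless generalization is perfect, its order parameter is continuous and strictly increasing. A noiseless $\pm1$ teacher is learned at a discontinuous threshold that increases strictly with $p$, from $\delta_0=1/\log2$ to $\delta_1=4$. For random labels in the same limit, a linear-time algorithm comes arbitrarily close to the minimal norm for every $p$.

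## Introduction

A classifier trained on few examples in many dimensions can generalize only by exploiting some structure, and sparsity is the structure most often assumed. A natural rule is to choose, among the classifiers that fit the data, the one of smallest $L_p$ norm for some $p\le1$. One would like to know how many examples this rule needs, and how much is gained by lowering $p$.

Lage-Castellanos, Pagnani and Weigt [1] treated these questions for the perceptron within the replica symmetric (RS) ansatz. Lage-Castellanos, Quintero Angulo and Pagnani [2] then evaluated the stability of that solution and found it unstable at strong dilution, for both $L_0$ and $L_1$. They left open the predictions in the phase with replica symmetry breaking (RSB), and their relation to algorithms. Here we prove that the RS value is wrong, and we find the correct one in the limit of a sparse teacher.

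The patterns $x^1,\dots,x^M$ are independent standard Gaussian vectors in $\mathbb R^N$. Their labels are
$$y^\mu=\operatorname{Sign}(J^0\cdot x^\mu+\gamma\eta^\mu),$$
where the $\eta^\mu$ are independent standard Gaussians and $\gamma\in[0,\infty]$. The case $\gamma=\infty$ means random labels, or memorization. The teacher $J^0$ is the unit vector proportional to $(T_1,\dots,T_k,0,\dots,0)$, where the $T_i$ are independent copies of a variable $T$ with $\mathbb ET^2=1$.

Let $G$ be the matrix with rows $y^\mu x^\mu$. A *solution* is a unit vector $J$ with $GJ\ge0$ coordinatewise. Its generalization error is $\pi^{-1}\arccos(J\cdot J^0)$. Write $\|J\|_p^p=\sum_i|J_i|^p$, with $0^0=0$. In [1,2] the solutions are weighted by $\exp(-h\|J\|_p^p)$. An infinite dilution field $h$ selects the *ground states*, which attain
$$e_N=k^{-a}\min\{\|J\|_p^p:\ \|J\|=1,\ GJ\ge0\},\qquad a=1-\frac p2.\tag{1}$$
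We call $k^{-a}\|J\|_p^p$ the *cost* of $J$. Because of the spherical constraint, (1) is not convex even for $p=1$.

We consider two limits. In the *proportional limit*, $k=N$ and $M/N\to\alpha$, and any sparsity comes from an atom of $T$ at zero. In the *sparse limit*,
$$\frac kN\to0,\qquad\frac k{\log N}\to\infty,\qquad\frac M{k\log(N/k)}\to\delta\in(0,\infty).\tag{2}$$
By a diagonal argument, (2) includes taking $N\to\infty$ at a fixed teacher density and then sending that density to zero.

For $p=1$, (1) is the original program of one-bit compressed sensing [3], whose RS solution was also found unstable in [4]. For $p=0$ and random labels it is the annealed dilution problem of [5], recently revisited by the replica method in [6]. Rigorous work gives sample complexities up to constant or logarithmic factors [7,8]. Exact asymptotics are known for convex rules [9] and for Bayesian inference [10]. Variational formulas have recently been proved for the undiluted Ising and spherical perceptrons with random labels [11], and stochastic control describes what Lipschitz algorithms achieve in those models [12]. These results do not give the global minimum in (1) or its error.

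Section I shows that replica symmetry fails in the proportional limit. Section II contains the main result, the exact solution in the sparse limit. Section III evaluates it at $p=0$ and $p=1$, Section IV derives the phase diagram, and Section V concludes. The proofs of the theorems are in the appendices. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm of a vector or the $L^2$ norm of a random variable.

## I. Failure of the replica symmetric solution

Let $Z,Z',W$ be independent standard Gaussians. Put $Y=\operatorname{Sign}(Z+\gamma Z')$, with $Y=\operatorname{Sign}Z'$ when $\gamma=\infty$. If a fixed vector $u$ has $u\cdot J^0=r$ and $\|u\|^2=s$, the entries of $Gu$ are independent copies of
$$\xi_{r,s}=rYZ+\sqrt{s-r^2}\,W.$$
With $x_-=\max(-x,0)$, integration in polar coordinates gives
$$D(r)^2:=\mathbb E(\xi_{r,1})_-^2=\frac{\theta-\sin\theta\cos\theta}\pi,\qquad\cos\theta=\frac r{\sqrt{1+\gamma^2}}.\tag{3}$$
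Define $\alpha_c$ by $1/\alpha_c=\inf_t\mathbb E(tYZ+W)_-^2$. This is the usual capacity [13]. It equals $2$ for $\gamma=\infty$ and is infinite for $\gamma=0$.

Let $z$ be a standard Gaussian independent of $T$. The RS prediction for (1) in the proportional limit is
$$e_{\rm RS}=\min\big\{\mathbb E|U|^p:\ \mathbb EU^2\le1,\ \ \mathbb E[Uz]\ge\sqrt\alpha\,D(\mathbb E[UT])\big\},\tag{4}$$
where $U$ is coupled arbitrarily with $(T,z)$. The stationarity conditions of (4) are the $h\to\infty$ equations of [1].

**Theorem 1.** *In the proportional limit, let $p\in[0,1]$, $\gamma\in[0,\infty]$ and $0<\alpha<\alpha_c$. There is $c>0$ such that $e_N\ge e_{\rm RS}+c$ with probability tending to one.*

In particular, the annealed dilution curve of [5] is not attained at any $\alpha\in(0,2)$. The proof, in Appendix A, counts contacts as in the theory of jamming [14]. A student attaining $e_{\rm RS}$ would have more patterns on its separating plane than nonzero couplings, and Gaussian patterns do not allow this even approximately.

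## II. Exact solution in the sparse limit

From now on we assume (2) and write
$$\Lambda=\log(N/k),\qquad n=M/\Lambda\sim\delta k.$$
A student has a part on the support of the teacher, described by
$$r=J\cdot J^0,\qquad s=\sum_{i\le k}J_i^2,\qquad r^2\le s\le1.$$
The least cost of this part is
$$C_p(r,s)=\min\{\mathbb E|U|^p:\ \mathbb E[UT]=r,\ \mathbb EU^2\le s\}.$$

The other couplings must correct the patterns that this part misclassifies. Let $B$ be a Brownian motion independent of $(Z,Z',W)$, and let $\mathcal F_t$ be generated by these three variables and by $B$ up to time $t$. A *control* is an adapted drift $b$. It defines
$$X_t=\xi_{r,s}+B_t-B_s+\int_s^tb_u\,du,\qquad R(t)=\tfrac12\mathbb Eb_t^2.$$
For $p<1$, set
$$\Gamma_p(r,s)=\inf\Big\{\int_s^1R(t)^{a}\,dt:\ X_1\ge0\text{ almost surely}\Big\}.\tag{5}$$
At $s=1$ this is zero if $r=1$ and $\gamma=0$, and infinite otherwise. For $p=1$ and $s<1$, the same infimum equals $D(r)/\sqrt2$ (Appendix B). We take this as the definition of $\Gamma_1(r,s)$ for all $s$. Finally, put
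$$F(r,s)=C_p(r,s)+\delta^{a}\,\Gamma_p(r,s).\tag{6}$$
A sequence of solutions is *near-optimal* if its cost minus $e_N$ tends to zero in probability.

**Theorem 2.** *In the sparse limit, for every $p\in[0,1]$ and $\gamma\in[0,\infty]$, the following hold.*

*(i) $F$ attains its minimum on $\{r^2\le s\le1\}$, and $e_N\to\min F$ in probability.*

*(ii) For any near-optimal sequence, the distance from $(J\cdot J^0,\sum_{i\le k}J_i^2)$ to the set of minimizers of $F$ tends to zero in probability.*

*(iii) If $\gamma=\infty$, then $\min F=\delta^a\Gamma_p(0,0)$. For every $\varepsilon>0$, a randomized algorithm using $O(MN)$ arithmetic operations finds a solution of cost at most $(1+\varepsilon)e_N$, with probability at least $1-\varepsilon$ for large $N$.*

We call $\pi^{-1}\arccos r$ a *limiting error* when $(r,s)$ minimizes $F$.

The time in (5) has a concrete meaning. Order the couplings outside the teacher's support by decreasing size, and let $t$ be the squared norm used so far. Each coupling is chosen among many columns of $G$, and this choice supplies $\Lambda$ nats with which to bias the fields. A drift $b_t$ needs $MR(t)\,dt$ nats, hence $nR(t)\,dt$ couplings. These share a squared norm $dt$, so they contribute $n^aR(t)^a\,dt$ to $\|J\|_p^p$.

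The lower bound makes this count rigorous by a hierarchical first moment argument, as in the generalized random energy model [15]. The matching construction selects columns as in sparse regression codes [16]. It follows a control, as do incremental algorithms for spin glasses [12,17], and ends with a repair stage in the manner of Kim and Roche [18].

The next theorem describes how replica symmetry is broken.

**Theorem 3.** *Let $p<1$ and $s<1$.*

*(i) Problem (5) has a unique optimal control. Its function $R$ is positive, continuous and strictly increasing on $[s,1)$. With $m=R^{p/2}$ held fixed, the same control minimizes $\mathbb E\int_s^1b_t^2/(2m(t))\,dt$ subject to $X_1\ge0$.*

*(ii) Suppose also that $p>0$ and that $(r,s)$ is the only minimizer of $F$, as $(0,0)$ is when $\gamma=\infty$. In the sparse limit, every near-optimal sequence satisfies*
$$\sum_{i>k}J_i^2\,\phi(\sqrt n\,|J_i|)\to\int_s^1\phi\big(R(t)^{-1/2}\big)\,dt$$
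*in probability, for every bounded Lipschitz $\phi$. Moreover, every $t\in[s,1]$ is the limiting overlap of two near-optimal sequences.*

The quadratic problem in (i) is the stochastic representation [19] of the Parisi equation
$$\partial_tV+\tfrac12\partial_x^2V-\tfrac12m(t)(\partial_xV)^2=0,$$
with a hard wall at $t=1$. For $0<p<1$ its order parameter $m$ has neither steps nor plateaus. In this sense the symmetry breaking is continuous.

Appendix B also shows that, for $s<1$ and with $\Phi$ the Gaussian distribution function,
$$\Gamma_0(r,s)=-\mathbb E\log\Phi\Big(\frac{\xi_{r,s}}{\sqrt{1-s}}\Big),\tag{7}$$
$$(1-s)^{p-1}\Big(\frac{D(r)^2}2\Big)^{a}\le\Gamma_p(r,s)\le(1-s)^{p/2}\,\Gamma_0(r,s)^a.\tag{8}$$
Replacing $\Gamma_p$ in (6) by its lower bound gives what we call the *RS approximation*. The name comes from the formal sparse limit of (4), in which $|z|$ takes its extreme value $\sqrt{2\Lambda}$ on the nonzero couplings outside the teacher's support. No proof below uses this formal limit.

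## III. Extreme cases: $p=0$ and $p=1$

### A. The sparsest student, $p=0$

For $q\in[0,1]$, let
$$\varphi(q)=\min\{\mathbb P(A):\ \mathbb E[T^2\mathbf 1_A]\ge q\},$$
where the event $A$ may be randomized. This is the fraction of the teacher's couplings needed to carry a squared norm $q$. Let $H(q)$ be the conditional entropy of $Y$ given $\sqrt q\,Z+\sqrt{1-q}\,W$.

**Corollary 4.** *For $p=0$,*
$$\min F=\min_{0\le q\le1}\{\varphi(q)+\delta H(q)\}.\tag{9}$$
*The minimizers of $F$ are $r=q_*/\sqrt{1+\gamma^2}$ and $s=q_*/(1+\gamma^2)$, where $q_*$ minimizes the right side.*

*Proof.* Put $q=r^2/s$, with $q=0$ if $s=0$. Cauchy–Schwarz gives $C_0(r,s)=\varphi(q)$, attained by a multiple of $T\mathbf 1_A$.

The variable $\xi_{r,s}$ has the law of $\pm\sqrt s\,YV$, where $V=\sqrt q\,Z+\sqrt{1-q}\,W$ and the sign is that of $r$. Thus (7) is a cross entropy for predicting $Y$ from $V$. The true conditional law is
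$$\mathbb P(Y=y\mid V)=\Phi\Big(yV\sqrt{q/(1-q+\gamma^2)}\Big).$$
The cross entropy is at least $H(q)$, with equality exactly when the two laws agree. This means $s=q/(1+\gamma^2)$ and $r\ge0$. ∎

The potential (9) is the one that gives the Bayes-optimal mean square error $1-q_*$ in [10]. That result assumes a finitely valued $T$, a slowly vanishing $k/N$ and a noisy readout of the labels. For $\gamma=0$, the sparsest solution therefore has the overlap that this potential predicts for a posterior sample, although it uses no knowledge of the prior.

### B. The $L_1$ student, $p=1$

Here $\Gamma_1$ does not depend on $s$, and Theorem 2 reads
$$e_N\to\min_{\mathbb EU^2\le1}\Big\{\mathbb E|U|+\sqrt{\delta/2}\;D(\mathbb E[UT])\Big\}.\tag{10}$$
The lower bound in (8) is an equality. So the RS approximation is exact for $L_1$ in the sparse limit, although Theorem 1 rules out exactness at every fixed $\alpha<\alpha_c$. This is consistent with the good agreement between RS curves and simulations in [4].

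## IV. Phase diagram

In this section, $c$ and $C$ are positive constants independent of $\delta$. For $\gamma=0$ write $r=\cos\theta$. Since $1-s\le\theta^2$ and $D(r)^2\ge c\theta^3$, (8) gives
$$\Gamma_p(r,s)\ge c\,\theta^{1+p/2}.\tag{11}$$
We begin with the teacher used as the example in [1].

**Corollary 5.** *Let $|T|=1$ and $\gamma=0$. For each $p\in[0,1]$ there is a threshold $\delta_p$ such that the limiting error is zero for $\delta>\delta_p$, while every limiting error is at least $c\delta$ for $\delta<\delta_p$. The threshold is strictly increasing in $p$, and*
$$\delta_0=\frac1{\log2},\qquad\delta_1=4.$$
*For $p=0$ and $p=1$ the error below threshold is $1/2$. The RS approximation puts the threshold at $4$ for every $p$.*

*Proof.* Hölder's inequality gives $C_p(r,s)=|r|^{2-p}s^{p-1}$, attained by a multiple of $T\mathbf 1_A$. In particular $F(1,1)=1$. Define $\delta_p=\sup\{\delta:\min F<1\}$. It is positive because $F(0,0)\le(\delta\log2)^a$.

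By (11), $F\ge1-\theta^2+c\delta^a\theta^{1+p/2}$. Hence any point other than $(1,1)$ with $F\le1$ has $\theta\ge c\delta$. This shows that $\delta_p$ is finite and proves the claim below threshold. Away from $(1,1)$, finite values of $F$ increase strictly with $\delta$, so $(1,1)$ is the only minimizer above threshold.

For $p=0$ we have $\varphi(q)=q$. The quantity $\log2-H(q)$ is the relative entropy of $\sqrt q\,|Z|+\sqrt{1-q}\,W$ with respect to a standard Gaussian. By entropy decay along the Ornstein–Uhlenbeck semigroup, it is at most $q\log2$. The potential (9) is therefore at least $q+(1-q)\delta\log2$, with equality at $q=0,1$. This proves the claims for $p=0$.

The ratio $(\theta-\sin\theta\cos\theta)/(1-\cos\theta)^2$ decreases, since both terms vanish at zero and the ratio of their derivatives is $\cot(\theta/2)$. Together with $D(r)\ge D(0)$ for $r<0$, this gives $D(r)^2\ge(1-|r|)^2/2$. The RS approximation is thus at least
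$$|r|^{2-p}s^{p-1}+(\delta/4)^a(1-|r|)^{2-p}(1-s)^{p-1},$$
with equality at $(0,0)$. At $\delta=4$ this expression is at least one, by convexity of $x^{2-p}$. This proves the claims for the RS approximation and for $p=1$.

Finally let $p<p'\le1$. Letting $\delta\uparrow\delta_p$ and using lower semicontinuity, we find at $\delta=\delta_p$ a point other than $(1,1)$ with $F\le1$. It has $s<1$. Take its optimal $U$ and $b$. Let $\varpi$ be the law of $1/|U|$ weighted by $U^2$, plus the image of Lebesgue measure on $[s,1]$ under $t\mapsto\sqrt{\delta R(t)}$. Then $\varpi$ has mass at most one, and $\int x^{2-p}d\varpi=F\le1$.

For $\lambda=(2-p')/(2-p)$ we have $x^{2-p'}\le\lambda x^{2-p}+1-\lambda$, strictly unless $x=1$. Since $R$ is strictly increasing, $\int x^{2-p'}d\varpi<1$. The same $U$ and $b$ therefore give $\min F<1$ for the exponent $p'$, also at slightly larger $\delta$. So $\delta_{p'}>\delta_p$. ∎

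For this teacher, $L_1$ needs $4\log2\approx2.77$ times as many examples as $L_0$, and the RS approximation misses the whole of this gain. For a teacher with arbitrarily small couplings, the choice of $p$ changes the exponent of the learning curve.

**Corollary 6.** *Let $\gamma=0$, and let $T$ have a bounded density that is bounded below near zero. As $\delta\to\infty$, every limiting error is of order*
$$\delta^{-3}\quad\text{if }0\le p<\tfrac12,\qquad\qquad\delta^{-(2-p)/p}\quad\text{if }\tfrac12<p\le1.$$

*Proof.* Let $\lambda=\min(1,2(1+p)/3)$. Any $U$ allowed in $C_p(r,s)$ satisfies $\|U-T\|\le\theta$ and
$$|T|^p-|U|^p\le\min\big(|T|^p,\ |T|^{p-1}|T-U|\big).$$
Split the expectation at $|T|=\theta^{2/3}$ and apply Cauchy–Schwarz to the outer part. With (11), this gives
$$F(r,s)-\mathbb E|T|^p\ge-C\theta^\lambda+c\,\delta^a\theta^{1+p/2}.\tag{12}$$

For the reverse bound take a small $t>0$. If $p<1/2$, put $U=T\mathbf 1\{|T|>t^{2/3}\}$. If $p>1/2$, choose a bounded $\phi=\phi(T)$ with $\mathbb E[T^2\phi]=0$ and $\mathbb E[|T|^p\phi]<0$, and put $U=T(1+t\phi)/(1+t^2\mathbb E[T^2\phi^2])$.

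In both cases $\mathbb E[UT]=\mathbb EU^2=q$ with $1-q\le Ct^2$, and $\mathbb E|U|^p\le\mathbb E|T|^p-ct^\lambda$. Also $\Gamma_0(q,q)=H(q)\le C\sqrt{1-q}$, because the binary entropy of $\Phi(x)$ is integrable in $x$. By (8),
$$\min F-\mathbb E|T|^p\le-ct^\lambda+C\delta^at^{1+p/2}.$$
Take $t$ to be a small multiple of $\theta_*=\delta^{-a/(1+p/2-\lambda)}$. The right side is then at most $-c\theta_*^\lambda$, and (12) forces $c\theta_*\le\theta\le C\theta_*$ at every minimizer. The exponent of $\theta_*$ is the stated one. ∎

With label noise, the comparison at large $\delta$ is reversed.

**Corollary 7.** *Let $0<\gamma<\infty$. For $p=1$, the limiting errors tend to zero as $\delta\to\infty$. For each $p<1$, they are bounded away from zero uniformly in $\delta$.*

*Proof.* Here $D$ is strictly decreasing and $D(1)>0$. For $p=1$, comparison with $U=T$ in (10) gives $D(r)-D(1)\le\sqrt{2/\delta}$. For $p<1$, a minimizer has $\delta^a\Gamma_p(r,s)\le F(0,0)\le(\delta\log2)^a$. Then (8) gives
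$$(1-r^2)^{1-p}\ge(1-s)^{1-p}\ge\Big(\frac{D(1)^2}{2\log2}\Big)^a.\qquad∎$$

A related form of overfitting is known for shortest interpolating programs [20].

## V. Conclusions

For Gaussian patterns, the instability found in [2] reflects a strict error in the RS ground state cost, at every $\alpha$ below capacity and for every $p\in[0,1]$. In the sparse limit the correct cost is the minimum of (6). Lowering $p$ reduces the number of examples needed to learn a noiseless $\pm1$ teacher. With label noise, only $p=1$ has an error that vanishes as $\delta\to\infty$. For memorization, symmetry breaking does not prevent a fast algorithm from approaching the minimal cost.

We have not computed the cost at fixed $\alpha$ or located the critical field $h_c(\alpha)$. With a teacher, our construction uses the teacher's couplings, so it proves existence but is not a learning algorithm. Whether those ground states can be found efficiently remains open.

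## Appendix A: Details of the replica symmetric calculation

We use the following compactness fact here and in Appendix C. Suppose $U_j$ is bounded in $L^2$ and $T_j\to T$ in the Wasserstein distance $W_2$. Along a subsequence, $(T_j,U_j)$ converges in law to some $(T,U)$. Uniform integrability gives $\mathbb E[U_jT_j]\to\mathbb E[UT]$, while $\mathbb EU^2$ and $\mathbb E|U|^p$ are at most the corresponding lower limits. The same holds with $(T,z)$ in place of $T$.

It follows that $C_p$ is attained and lower semicontinuous. The minimum (4) is also attained, since for $\alpha<\alpha_c$ some $U=rT+\sqrt{1-r^2}\,z$ is feasible. It is positive because $U=0$ is not feasible.

**Lemma A1.** *Let $U$ minimize (4). Put $r=\mathbb E[UT]$, $g=\mathbb E[Uz]$ and $P=\mathbb P(\xi_{r,1}<0)$. Then $g=\sqrt\alpha D(r)$ and $\alpha P>\mathbb P(U\ne0)$.*

*Proof.* If $g>\sqrt\alpha D(r)$, setting $U$ to zero on a small independent event keeps it feasible and lowers its cost. So $g=\sqrt\alpha D(r)$.

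If $|r|=1$, then $U=\pm T$ and $g=0$, which requires $r=1$ and $\gamma=0$. Consider $T(1+t\operatorname{Sign}(Tz))/\sqrt{1+t^2}$ for small $t>0$. By concavity it costs no more than $T$. It has $g\ge ct$ and $D=O(t^{3/2})$, so it would be a minimizer with a slack constraint. Hence $|r|<1$ and $g>0$.

Let $\mathcal C$ be the set of $(c',v',r',g')$ such that some $U'$ has
$$\mathbb E|U'|^p\le c',\qquad\mathbb EU'^2\le v',\qquad\mathbb E[U'T]=r',\qquad\mathbb E[U'z]=g'.$$
This set is convex, because couplings can be mixed. By scaling, $x_*=(e_{\rm RS},1,r,g)$ minimizes $c'v'^{-p/2}$ among points of $\mathcal C$ with $v'>0$ and
$$\Psi:=\sqrt\alpha\,\|(\xi_{r',v'})_-\|-g'\le0.$$

Both functions are differentiable at $x_*$, and no direction into $\mathcal C$ makes both derivatives negative. By separation, there are weights $\nu,\nu'\ge0$, not both zero, such that $x_*$ minimizes the corresponding combination of the two linearizations on $\mathcal C$. Testing with $(0,1,0,0)$ excludes $\nu'=0$, so take $\nu'=1$.

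The heat equation gives $\partial_v\mathbb E(\xi_{r,v})_-^2=P$ at $v=1$. Thus $x_*$ minimizes $\nu c'+\frac K2v'-\kappa r'-g'$ on $\mathcal C$, where
$$K=\frac{\alpha P}g-\nu p\,e_{\rm RS},\qquad\kappa=-\sqrt\alpha\,D'(r).\tag{13}$$
Since $z+\kappa T$ is unbounded, the minimum can be finite only if $K>0$. Hence $\mathbb EU^2=1$ and $U=\psi(z+\kappa T)$ almost surely, where
$$\psi(x)\in\arg\min_u\{\nu|u|^p+\tfrac K2u^2-xu\}.$$
The function $\psi$ is nondecreasing, and the minimizer is unique outside a countable set.

Suppose $\nu=0$. Then $U$ is linear in $(T,z)$, so $g=\sqrt{1-r^2}$ and $\kappa=r/g$. The function $\sqrt\alpha D(r)-\sqrt{1-r^2}$ therefore vanishes at $r$ together with its derivative. So $t=r/\sqrt{1-r^2}$ is a critical point of the convex function $\mathbb E(tYZ+W)_-^2=D(r)^2/(1-r^2)$, with value $1/\alpha$. This would give $\alpha=\alpha_c$. Hence $\nu>0$.

Where $\psi>0$ we have $x=K\psi+\nu p\psi^{p-1}$, so $d\psi\ge dx/K$. The same holds where $\psi<0$. Gaussian integration by parts gives
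$$Kg=K\,\mathbb E\int\Phi'(x-\kappa T)\,d\psi(x)\ge\mathbb P(U\ne0).$$
For $p=0$ the inequality is strict, because $\psi$ jumps. By (13), $\alpha P=Kg+\nu p\,e_{\rm RS}\,g$, and the last term is positive for $p>0$. ∎

Call $(J,v)\in\mathbb R^N\times\mathbb R^M$ *$\Delta$-overconstrained* if there are index sets $A$ and $I$ with
$$|A|\ge|I|+\Delta N,\qquad\|J_{I^c}\|<\varepsilon,\qquad\|v_A\|<\varepsilon\sqrt N,$$
where $\varepsilon=\varepsilon(\Delta)$ is given by the next lemma.

**Lemma A2.** *For each $\Delta\in(0,1]$ there is $\varepsilon>0$ such that, with probability tending to one, no pair $(J,GJ)$ with $\|J\|=1$ is $\Delta$-overconstrained.*

*Proof.* The signs of the rows play no role, so we may treat $G$ as a standard Gaussian matrix. With probability tending to one, its operator norm is at most $(2+\sqrt\alpha)\sqrt N$.

Fix an $\varepsilon$-net of the unit sphere of $\mathbb R^I$ with at most $(3/\varepsilon)^{|I|}$ points. An overconstrained $J$ is within $3\varepsilon$ of a net point $u$, which then has $\|(Gu)_A\|\le C\varepsilon\sqrt N$. Markov's inequality applied to $\exp(-\|(Gu)_A\|^2/2\varepsilon^2)$ bounds this probability by $e^{C^2N/2}\varepsilon^{|A|}$. Summing over $A$, $I$ and $u$ gives $C_1^N\varepsilon^{\Delta N}$, where $C_1\ge1$ depends only on $\alpha$. Take $\varepsilon=(2C_1)^{-1/\Delta}$. ∎

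*Proof of Theorem 1.* Write $J=rJ^0+J^\perp$ and $\zeta=GJ^0$. Then $GJ=r\zeta+\tilde GJ^\perp$, with $\tilde G$ standard Gaussian and independent of $(\zeta,J^0)$. Let $\mathbf W\in\mathbb R^M$ and $\mathbf z\in\mathbb R^N$ be further standard Gaussian vectors, and put $\boldsymbol\xi=r\zeta+\sqrt{1-r^2}\,\mathbf W$. For a compact set $\mathcal S$ of pairs $(J,v)$ with $\|J\|=1$, Gordon's inequality [21] states that
$$\mathbb P\Big(\min_{\mathcal S}\|GJ-v\|<t\Big)\le2\,\mathbb P\Big(\min_{\mathcal S}\big\{\|\boldsymbol\xi-v\|-\mathbf z\cdot J^\perp\big\}\le t\Big).\tag{14}$$

Let $\mathcal S_l$ consist of the pairs such that:

- $J$ is a unit vector of cost at most $e_{\rm RS}+1/l$;
- $v\ge0$ and $\|v\|\le(2+\sqrt\alpha)\sqrt N$;
- $(J,v)$ is not $1/j$-overconstrained for any integer $j\le l$.

This set is compact. Call the data *$l$-typical* if $N\ge l$ and the empirical laws of $(\sqrt NJ_i^0,\mathbf z_i)$ and $(\zeta_\mu,\mathbf W_\mu)$ are within $1/l$ of their limits in $W_2$. We claim that, for some $l$, the expression in braces in (14) exceeds $\sqrt N/l$ on $\mathcal S_l$ for all $l$-typical data.

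Otherwise take counterexamples with $l\to\infty$. Along a subsequence, the empirical law of $(\sqrt NJ_i^0,\mathbf z_i,\sqrt NJ_i)$ converges to that of some $(T,z,U)$, with $\mathbb EU^2\le1$ and $\mathbb E|U|^p\le e_{\rm RS}$. Since $v\ge0$,
$$\|\boldsymbol\xi-v\|^2\ge\|\boldsymbol\xi_-\|^2+\|\boldsymbol\xi_+-v\|^2.$$
It follows that $U$ is feasible in (4), and hence is a minimizer. Its constraint is an equality by Lemma A1, so $\|\boldsymbol\xi_+-v\|=o(\sqrt N)$.

Choose $j$ with $1/j<\alpha P-\mathbb P(U\neq0)$. Take $A=\{\mu:\boldsymbol\xi_\mu<0\}$ and $I=\{i:\sqrt N|J_i|\ge\varepsilon(1/j)/2\}$. Then $|A|/N\to\alpha P$ and $\limsup|I|/N\le\mathbb P(U\ne0)$. So $(J,v)$ is eventually $1/j$-overconstrained, a contradiction. This proves the claim.

The data are $l$-typical with probability tending to one. By (14), with probability tending to one no pair $(J,GJ)$ lies in $\mathcal S_l$. By Lemma A2, any solution of cost at most $e_{\rm RS}+1/l$ would give such a pair. ∎

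## Appendix B: Details of the control problem

Conditioning a control on $\xi_{r,s}$ and on the increments of $B$ after time $s$ preserves adaptedness and the constraint, and does not increase $R$. So we may restrict to controls that depend only on these variables.

We use the following result of Föllmer [22]. For a Brownian motion with adapted drift, started from $x$ and run for a time $\tau$, the energy $\frac12\mathbb E\int b^2$ is at least the relative entropy of the final law with respect to $N(x,\tau)$. Among drifts that end in $[0,\infty)$, the least energy is $-\log\Phi(x/\sqrt\tau)$. It is attained by the drift that conditions the motion to end there. This proves (7).

The upper bound in (8) is Jensen's inequality. For the lower bound, note that without drift $X_1$ has the law of $\xi_{r,1}$. Hence
$$D(r)\le\Big\|\int_s^1b_t\,dt\Big\|\le\int_s^1\|b_t\|\,dt,\tag{15}$$
and Hölder's inequality completes the proof.

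For $p=1$, use no drift until time $1-\tau$. Then apply the constant drift $(X_{1-\tau})_-/\tau$, plus the Föllmer drift that makes the last Brownian increment nonnegative. The cost is at most $\|(\xi_{r,1-\tau})_-\|/\sqrt2+\sqrt{\tau\log2}$. Letting $\tau\to0$ shows that the infimum is $D(r)/\sqrt2$.

**Lemma B1.** *Let $(r_j,s_j,\tau_j)\to(r,s,1)$. Let $b^j$ be controls on $[s_j,\tau_j]$, started from $\xi_{r_j,s_j}$, such that $(X^j_{\tau_j})_-\to0$ in probability. Then $\liminf\int R_j^a\ge\Gamma_p(r,s)$.*

*Proof.* Pass to a subsequence along which the costs converge to their lower limit, which we may assume finite. The variables $X^j_{\tau_j}$ are bounded in $L^2$, so their negative parts tend to zero in $L^1$. Every weak limit of them is therefore nonnegative. For $p=1$, (15) applied to a weak limit of $\int b^j$ proves the claim.

For $p<1$, extend $b^j$ by zero. The cost is $2^{-a}\int\|b_t^j\|^{2-p}dt$, so the sequence is bounded in the reflexive space $L^{2-p}(dt;L^2)$. A weak limit is adapted, vanishes outside $[s,1]$ and gives $X_1\ge0$. The norm is weakly lower semicontinuous. ∎

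In particular, $\Gamma_p$ and $F$ are lower semicontinuous, $F$ attains its minimum, and (5) is attained for $p<1$.

*Proof of Theorem 3(i).* The cost is strictly convex in $b$, so the optimal control is unique. Its positive part is also admissible and costs no more. Hence $b\ge0$, and $b\ne0$ because $s<1$.

Put $Q_t=R(t)^{a-1}b_t$, with $Q_t=0$ where $R(t)=0$. Perturb $b$ by $\phi(t)\Theta$, where $\Theta\in L^2(\mathcal F_{t_0})$ and $\phi$ is bounded, supported in $[t_0,1]$ and of integral zero. This leaves $X_1$ unchanged, so $\int\phi(t)\,\mathbb E[Q_t\Theta]\,dt=0$. Thus $\mathbb E[Q_t\mid\mathcal F_{t_0}]$ has the same value $\bar Q_{t_0}$ for almost all $t>t_0$.

The process $\bar Q$ is a square integrable martingale on $[s,1)$. It is continuous in $L^2$ because the filtration is Brownian. Letting rational $t_0\uparrow t$ shows that $Q_t=\bar Q_t$ for almost every $t$, and we take this version. Then $R^{1-p}=\frac12\mathbb EQ_t^2$ is continuous and nondecreasing. It is positive because $\mathbb EQ_t$ is a positive constant.

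For any other control, with function $\tilde R$, concavity gives $\tilde R^a\le R^a+a(\tilde R-R)/m$. Optimality therefore implies $\int\tilde R/m\ge\int R/m$. This is the quadratic optimality claimed in the theorem.

In this quadratic problem we may switch to the Föllmer drift on any event of $\mathcal F_t$. Since $b=mQ$ and $m\ge m(s)>0$, we obtain
$$\tfrac12m(s)(1-t)Q_t^2\le\mathbb E\Big[\int_t^1\frac{b_u^2}{2m(u)}du\,\Big|\,\mathcal F_t\Big]\le-\frac1{m(s)}\log\Phi\Big(\frac{X_t}{\sqrt{1-t}}\Big).\tag{16}$$
Suppose $R(t_0)=R(t)$ for some $t_0<t<1$. Then $Q=Q_{t_0}$ on $[t_0,t]$, so given $\mathcal F_{t_0}$ the variable $X_t$ is a nondegenerate Gaussian. The right side of (16) is then arbitrarily small with positive conditional probability, while the left side is $\mathcal F_{t_0}$-measurable. This forces $Q_{t_0}=0$, a contradiction. ∎

## Appendix C: Details of the ground state calculation

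Write $J=u+w$, where $u$ is supported on $\{1,\dots,k\}$ and $w$ on the complement. The columns $G_i$ with $i>k$ are independent standard Gaussian vectors. They are independent of the teacher and of the first $k$ columns. Note that $k=o(M)$ and $\log N=o(n)$.

### 1. The lower bound

Fix $\varepsilon\in(0,1)$, and let $\mathcal L$ be the set of points of $(\varepsilon/\sqrt k)\mathbb Z^N$ with norm at most $2$. For $J=u+w\in\mathcal L$ put $r=u\cdot J^0$, $s=\|u\|^2$ and $\tau=\|J\|^2$.

Let $w_1\ge\dots\ge w_l>0$ be the sizes of the nonzero entries of $w$. There are at most $4k/\varepsilon^2$ of them. Divide $[s,\tau]$ into consecutive intervals of lengths $w_1^2,\dots,w_l^2$, and set $\omega(t)=\omega_j:=\min(\sqrt n\,w_j,1/\varepsilon)$ on the $j$-th interval. Then
$$\int_s^\tau\omega^{p-2}dt\le n^{-a}\|w\|_p^p+4\varepsilon.\tag{17}$$

**Lemma C1.** *Let $f$ be smooth and bounded, with bounded derivatives. With probability tending to one, every $J\in\mathcal L$ has a control on $[s,\tau]$, started from $\xi_{r,s}$, such that*
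$$\mathbb Ef(X_\tau)+\int_s^\tau\omega^pR\,dt\le\frac1M\sum_\mu f((GJ)_\mu)+n^{-a}\|w\|_p^p+2\varepsilon.\tag{18}$$

*Proof.* Condition on the teacher. Call $(u,w_1,\dots,w_l)$ the *type* of $J$. Since $\sum_{i\in\mathbb Z}e^{-i^2}<2$, there are at most $2^de^\rho$ points of $\mathbb Z^d$ with squared norm at most $\rho$. So there are $e^{O(k)}$ types. Also $\binom Nj\le e^{j\Lambda+k}$, so $\mathcal L$ contains at most $e^{j\Lambda+O(k)}$ vectors with $j$ nonzero entries.

For a given type put $\lambda_j=\omega_j^p$, a nonincreasing sequence bounded by $1/\varepsilon$. Define $V_l=f$ and
$$V_{j-1}(x)=-\lambda_j\log\mathbb E\exp\big(-V_j(x+w_jW)/\lambda_j\big).$$
All these functions are bounded by $\sup|f|$. By Hoeffding's inequality and a union bound, with probability tending to one every type satisfies
$$\mathbb EV_0(\xi_{r,s})\le\frac1M\sum_\mu V_0((Gu)_\mu)+\varepsilon.\tag{19}$$

Let $w^{(j)}$ keep the $j$ largest entries of $w$, with ties broken by index. It determines $w^{(1)},\dots,w^{(j-1)}$. Put $v^j=G(u+w^{(j)})$ and
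$$\Delta_j=\frac1{\lambda_j}\sum_\mu\big[V_{j-1}(v_\mu^{j-1})-V_j(v_\mu^j)\big].$$
For a fixed type and a fixed $w^{(j)}$, each step adds a new independent column. Hence $\mathbb Ee^{\Delta_1+\dots+\Delta_j}=1$, and the inequality
$$\sum_{i\le j}(\Delta_i-\Lambda)\le\varepsilon^2M$$
fails with probability at most $e^{-j\Lambda-\varepsilon^2M}$. By the counts above, with probability tending to one it holds for all $j$, all types and all $w^{(j)}$.

Multiply it by $\lambda_j-\lambda_{j+1}\ge0$, with $\lambda_{l+1}=0$, and sum over $j$. This gives $\sum_j\lambda_j(\Delta_j-\Lambda)\le\varepsilon M$. The sum $\sum_j\lambda_j\Delta_j$ telescopes, and $\Lambda\sum_j\lambda_j\le Mn^{-a}\|w\|_p^p$. With (19), we find that $\mathbb EV_0(\xi_{r,s})$ is at most the right side of (18).

It remains to identify the left side. On the $j$-th interval, with right endpoint $t_j$, set
$$V(t,x)=-\lambda_j\log\mathbb E\exp\big(-V_j(x+\sqrt{t_j-t}\,W)/\lambda_j\big).$$
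This function solves $\partial_tV+\frac12\partial_x^2V=(\partial_xV)^2/(2\lambda_j)$. The feedback $b_t=-\partial_xV(t,X_t)/\lambda_j$ is bounded and Lipschitz in $X_t$, so it defines a control. Itô's formula gives $\mathbb EV_0(\xi_{r,s})=\mathbb Ef(X_\tau)+\int\omega^pR\,dt$. ∎

Fix a smooth function $\chi$ that vanishes on $[0,\infty)$, is positive elsewhere and equals one on $(-\infty,-1]$. Apply Lemma C1 with $f=\varepsilon^{-1/8}\chi$, letting $\varepsilon\to0$ sufficiently slowly with $N$. There are then events $\Omega_N$, of probability tending to one, on which:

- the conclusion of Lemma C1 holds;
- every column has $\|G_i\|^2\le2M$;
- the empirical law of $(\sqrt kJ_i^0)_{i\le k}$ is within $\varepsilon$ of the law of $T$ in $W_2$.

Take any outcomes in $\Omega_N$ and any solutions $J=u+w$ of cost at most a constant $A$. Consider a subsequence along which $(u\cdot J^0,\|u\|^2)\to(r,s)$. We show that the lower limit of the cost is at least $F(r,s)$.

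Following Maurey's empirical method, round each $J_i$ independently and without bias to a neighbouring multiple of $\sigma=\varepsilon/\sqrt k$. Call the result $\tilde J=\tilde u+\tilde w$. Concavity gives $\mathbb E|\tilde J_i|^p\le|J_i|^p$. Moreover,
$$\operatorname{Var}\tilde J_i\le\sigma\min(\sigma,|J_i|)\le\sigma^{2-p}|J_i|^p,$$
so the variances sum to at most $A\varepsilon$. Hence some realization satisfies
$$k^{-a}\|\tilde w\|_p^p+\frac1{\sqrt\varepsilon}\Big(\|\tilde J-J\|^2+\frac{\|G(\tilde J-J)\|^2}M\Big)\le k^{-a}\|w\|_p^p+3A\sqrt\varepsilon.$$
For this realization, $\|\tilde J-J\|$ and $\|G(\tilde J-J)\|/\sqrt M$ are $O(\varepsilon^{1/4})$. Thus $\tilde J\in\mathcal L$, and $GJ\ge0$ implies $M^{-1}\sum_\mu f((G\tilde J)_\mu)=O(\varepsilon^{1/8})$.

Take the control that Lemma C1 gives for $\tilde J$. The right side of (18) is bounded, so $\mathbb E\chi(X_\tau)\to0$. The weighted arithmetic–geometric mean inequality reads
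$$R^a\le a\,\omega^pR+(1-a)\,\omega^{p-2}.\tag{20}$$
With (17) and (18), it gives $\int R^a\le n^{-a}\|w\|_p^p+o(1)$. By Lemma B1,
$$\liminf k^{-a}\|w\|_p^p\ge\delta^a\Gamma_p(r,s).$$
The compactness fact of Appendix A gives $\liminf k^{-a}\|u\|_p^p\ge C_p(r,s)$. Adding the two bounds proves the claim.

Parts (i) and (ii) of Theorem 2 now follow once we construct solutions with cost arbitrarily close to $\min F$.

### 2. The construction

Fix $\varepsilon\in(0,1)$ and a minimizer $(r,s)$. If $s=1$ and $p<1$, then $r=1$ and $\gamma=0$, and the teacher is a solution whose cost tends to $F(1,1)$. If $s=1$ and $p=1$, replace $(r,1)$ by $(cr,c^2)$ with $c$ slightly below one. This increases $F$ by at most $\varepsilon$. We may therefore assume $s<1$. All error terms below are in probability.

**The teacher's support.** Draw the pairs $(T_i,U_i)$ independently from an optimal coupling for $C_p(r,s)$. Set $J_i=U_i/\sqrt k$ for $i\le k$, and $J_{k+1}=\sqrt{s-\mathbb EU^2}$. These entries have cost $C_p(r,s)+o(1)$ and squared norm $s+o(1)$. Their field is within $o(\sqrt M)$ of a vector $\xi$ of independent copies of $\xi_{r,s}$.

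**The basic move.** Split the remaining columns into groups of $d=\lfloor N/2M\rfloor$. There are at least $M$ groups, and we shall use $O(n)$ of them. Let $\bar g$ be the expected maximum of $d$ standard Gaussians, so that $\bar g^2\sim2\log d\sim2\Lambda$.

Given a unit vector $e$ determined by the past, take $j$ unused groups. In each, select the column with the largest $G_i\cdot e$. Then
$$\frac1{\sqrt j}\sum_{\text{selected}}G_i=g+(\sqrt j\,\bar g+g_0)\,e,\tag{21}$$
where, given the past, $g$ is a standard Gaussian vector and $\mathbb Eg_0^4\le C$.

Indeed, the components orthogonal to $e$ are independent of the selection, and we complete them to $g$ with an auxiliary Gaussian along $e$. The sum of the maxima divided by $\sqrt j$ is a 1-Lipschitz function of Gaussian variables, which gives the moment bound.

**Following the control.** Choose an admissible control of cost at most $\Gamma_p(r,s)+\varepsilon$. Adding a small constant drift gives $X_1\ge\kappa$ for some $\kappa\in(0,1)$, at an extra cost of at most $\varepsilon$.

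Now approximate the control in $L^{2-p}(dt;L^2)$ by a step control with time step $\tau\le\varepsilon$. On the $l$-th step, its drift is a bounded piecewise linear function $\phi_l$ of $\xi_{r,s}$ and of the Brownian increments over the earlier steps. Such controls are dense. We can therefore keep the cost below $\Gamma_p(r,s)+3\varepsilon$ and arrange
$$\|(\kappa-X_1)_+\|<\kappa x_*,\tag{22}$$
where $x_*>0$ is fixed below and depends only on $\varepsilon$.

At step $l$, let $g^1,\dots,g^{l-1}$ be the Gaussian vectors from the earlier moves. Put
$$z_\mu=\phi_l(\xi_\mu,\sqrt\tau g^1_\mu,\dots,\sqrt\tau g_\mu^{l-1}),\qquad R_l=\tfrac12\mathbb E\phi_l^2.$$
Make the basic move in the direction of $z$, or in any direction if $z=0$. Use $j=\lfloor\tau R_ln\rfloor+1$ groups, and give each selected column the coupling $\sqrt{\tau/j}$.

The $z_\mu$ are independent and identically distributed, so $\sqrt{\tau j}\,\bar g=\tau\|z\|+o(\sqrt M)$. By (21), the field changes by $\sqrt\tau\,g^l+\tau z$, up to an error of norm $o(\sqrt M)$. The step adds $\tau$ to $\|J\|^2$ and $n^a(\tau R_l^a+o(1))$ to $\|J\|_p^p$.

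After the last step, $\|J\|^2=1+o(1)$. The field $v^0$ is within $o(\sqrt M)$ of a vector of independent copies of $X_1$.

**Repairing the last errors.** Put $\kappa_i=2^{-i}\kappa$. For the field $v^i$ after $i$ repair stages, set
$$z^i=(\kappa_i-v^i)_+,\qquad x_i=\frac{\|z^i\|}{\kappa_i\sqrt M}.$$
By (22), $x_0\le x_*$ with probability tending to one. If some $z^i$ vanishes, we stop.

At stage $i\ge1$, make the basic move in the direction $e$ of $z^{i-1}$, with $j_i=\lceil2^{-i}\varepsilon n\rceil$ groups. Use the couplings $\nu_i/\sqrt{j_i}$, where
$$\nu_i=\frac{\|z^{i-1}\|}{\sqrt{j_i}\,\bar g}\le2\kappa_ix_{i-1}\Big(\frac{2^i}\varepsilon\Big)^{1/2}.$$
Then $v^i=v^{i-1}+z^{i-1}+\nu_i(g+g_0e)\ge2\kappa_i+\nu_i(g+g_0e)$. Since $(x-\kappa_i)_+\le x^2/\kappa_i$, we have $z^i\le\nu_i^2(g+g_0e)^2/\kappa_i$ coordinatewise. Hence $\mathbb E[x_i^2\mid\text{past}]\le C(\nu_i/\kappa_i)^4$.

By Markov's inequality, except with probability $2^{-i}\varepsilon$,
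$$x_i\le C_0(2^i/\varepsilon)^{3/2}x_{i-1}^2,$$
where $C_0\ge1$ is an absolute constant. Choose $x_*=\varepsilon^{3/2}/(16C_0)$. By induction, with probability at least $1-\varepsilon-o(1)$, we have $x_i\le4^{-i}x_*$ at every stage. After $\lceil\log M\rceil$ stages, $\|z^i\|<\kappa_i$, so every field is positive.

The repair uses at most $2\varepsilon n$ couplings, of total squared norm $\sum\nu_i^2\le\varepsilon$. By Hölder's inequality it adds at most $2\varepsilon n^a$ to $\|J\|_p^p$. After normalization we have a solution of cost $\min F+O(\varepsilon)$. Since $\varepsilon$ is arbitrary, Theorem 2(i) and (ii) follow.

If $\gamma=\infty$, then $\xi_{r,s}$ has the law of $B_s$. A control started at time zero can wait until time $s$, so $(0,0)$ minimizes $F$. The construction then needs no information about the teacher. It computes at most one scalar product for each column and $O(M)$ further operations for each group, so it takes $O(MN)$ operations. Since $\min F>0$ by (8), this proves Theorem 2(iii). ∎

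### 3. Proof of Theorem 3(ii)

For $\gamma=\infty$ the minimizer $(0,0)$ is unique, since waiting is not optimal by Theorem 3(i).

Now let $(r,s)$ be a unique minimizer, and apply the argument of Section C.1 to solutions whose cost tends to $\min F$. The resulting controls $b^N$ satisfy $\int R_N^a\to\Gamma_p(r,s)$. The integral of the difference between the two sides of (20) tends to zero.

By the proof of Lemma B1, $b^N$ converges weakly to the optimal control. The norms also converge, and $L^{2-p}(dt;L^2)$ is uniformly convex, so the convergence is strong. In particular $R_N\to R>0$ in measure on $[s,1]$.

The difference in (20) equals
$$R_N^a\big[ax^{1-a}+(1-a)x^{-a}-1\big],\qquad x=\omega^2R_N.$$
For $0<p<1$, the bracket is bounded away from zero outside any neighbourhood of $x=1$. Hence $\omega\to R^{-1/2}$ in measure, and the truncation at $1/\varepsilon$ acts only on a set of vanishing measure. This gives the claimed limit for $\tilde J$. It passes to $J$ because $\|\tilde J-J\|\to0$ and $\max_i\sqrt n\,|\tilde J_i-J_i|\to0$.

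Finally, run the construction twice, sharing all the steps before time $t$ and using disjoint groups afterwards. The two solutions have overlap $t+O(\varepsilon)$. Letting $\varepsilon\to0$ slowly completes the proof. ∎
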